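# Semimartingale criteria for BSVIEs and dynamic risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a backward stochastic Volterra integral equation (BSVIE) need not be a semimartingale. We study this property for equations whose data depend on the current value of a reference process, with drivers depending on both $Y$ and $Z$, a case left open by Agram. We prove three criteria, each with a converse for drivers of the form $g(z)$. For elliptic Markovian equations, the driver must be a difference of convex functions. For smooth random positions, every convex driver is admissible, and a piecewise affine driver is admissible only if it is convex or concave. For option-type positions, convexity is not enough. A convex driver that is regular at infinity is then admissible exactly when its derivative satisfies an approximation condition of Fernique–Talagrand type.

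**MSC(2020):** 60H20, 60G48, 60G15, 91G70.

## 1 Introduction

Let $(Y,Z)$ solve the BSVIE
$$Y(t)=-\psi(t)+\int_t^T g(t,s,Y(s),Z(t,s))\,ds-\int_t^T Z(t,s)\,dB(s).\tag{1.1}$$
When $\psi$ and $g$ do not depend on $t$, this is the backward stochastic differential equation (BSDE) of Pardoux and Peng [14]. For Lipschitz drivers, (1.1) has a unique square integrable solution; see Yong [21]. Yong [20] used it to define the dynamic risk measure $\rho(t;\psi):=Y(t)$ of a position process $\psi$. This risk measure is convex if $g=g(z)$ is convex. Agram [1] extended the construction to jumps.

The solution of a BSDE is a semimartingale by definition. For (1.1) this has to be proved before Itô's calculus can be applied to $Y$. Agram [1, Section 5] raised the question for equations of the form
$$Y(t)=F(X(t),X(T))+\int_t^T g(X(t),X(s),Y(s),Z(t,s))\,ds-\int_t^T Z(t,s)\,dB(s),\tag{1.2}$$
where $X$ is a scalar diffusion. She treated drivers independent of $Z$ by freezing $X(t)=x$ and applying the Itô–Wentzell formula. She left open the case of a driver depending on both $Y$ and $Z$.

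Wang and Yong [19] represented the solution of (1.2) through a parabolic equation. Hernández and Possamaï [11] obtained the dynamics of $Y$ when the data are differentiable in $t$; see also Hamaguchi [9]. That assumption excludes dependence on a diffusion $X(t)$. Possamaï and Rodriguez Polo [15] treat such dependence in time-inconsistent control by the Itô–Kunita–Wentzell formula, which needs two derivatives in $x$. For Hölder regularity in time, we refer to Diaz-Lozano and Di Nunno [5]. The usual drivers and payoffs of finance, such as $\kappa|z|$ and $(X(T)-X(t))^+$, are not differentiable. We know of no earlier necessary condition on the driver.

The contributions of this paper are the following. We write DC for "difference of two convex functions".

- **Option-type positions** (Theorem 3.3). For arbitrary random payoffs that are DC in $x$ with deterministic bounds, the answer is governed by a condition (G) on $g'$. It is necessary and sufficient for convex drivers whose derivative is Lipschitz at infinity. It holds when $g'$ is Hölder continuous. It fails for $\kappa|z|$ and for some convex $C^1$ drivers.
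- **Smooth positions** (Theorems 4.1 and 4.2). Every convex driver gives semimartingales. Among piecewise affine drivers, only the convex and the concave ones do so, even if we restrict to free terms $\xi+\eta B(t)$.
- **Markovian equations** (Theorem 5.1). If $X$ is elliptic, a DC driver is enough in (1.2). For $g=g(z)$ this is also necessary.

The first two criteria need no Markov property and no ellipticity. Condition (G) appears because the second derivative in $x$ of the frozen solution is transported by a Girsanov density that depends on $x$. Its total mass is controlled when these densities are bounded in $x$, which leads to the boundedness problem for Gaussian processes. We use chaining and the tree construction from that theory, due to Dudley, Fernique and Talagrand; see [18]. As in [1, Section 5], all processes are scalar and there are no jumps.

Section 2 reduces the problem to one estimate. Section 3 treats option-type positions, Section 4 the role of convexity, and Section 5 the Markovian equation (1.2).

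## 2 Preliminaries on BSVIEs with a reference process

Let $\mathbb F$ be the augmented filtration of a one-dimensional Brownian motion $B$, and write $\mathbb E_\tau=\mathbb E[\,\cdot\,|\mathcal F_\tau]$. Let $X=X(0)+A+\int\sigma\,dB$ be a continuous semimartingale, with $A$ of finite variation and local times $\ell^x_t$. We use the following notation.

- $\mathbb S^p$ and $\mathbb H^p$ have the norms $\|\sup_t|U_t|\|_{L^p}$ and $\|(\int_0^TV_s^2ds)^{1/2}\|_{L^p}$.
- A function $\varphi:\mathbb R\to\mathbb R$ is DC exactly when it is continuous and, for every $R$,
$$\|\varphi\|_R:=\operatorname*{ess\,sup}_{|x|<R}|\varphi'(x)|+|\varphi''|((-R,R))<\infty .$$
- The *mean variation* of an integrable adapted process $\xi$ is the supremum over partitions of $\sum_i\mathbb E|\mathbb E_{t_i}[\xi_{t_{i+1}}-\xi_{t_i}]|$. A continuous process of finite mean variation is a semimartingale [16, Chapter III].

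The next lemma is classical. Part (a) goes back to Hartman [10], and part (b) to Çinlar, Jacod, Protter and Sharpe [4].

**Lemma 2.1.** *(a) If $c$ is a difference of convex $L$-Lipschitz functions on $(-R,R)\times\mathbb R$, then $\|c(\cdot,q(\cdot))\|_R\le CL(1+\|q\|_R)$.*

*(b) If $y$ is Lipschitz and $y(B)$ is a semimartingale on $[0,t_0]$ for some $t_0>0$, then $y$ is DC.*

*Proof.* (a) We may take $c$ convex. Write $q=q_1-q_2$ with $q_i$ convex and $\|q\|_R$-Lipschitz. The function $c$ is a supremum of affine functions with slopes bounded by $L$, so $c(x,q(x))+L(q_1+q_2)(x)$ is convex. It remains to note that a convex $M$-Lipschitz function has seminorm at most $3M$.

(b) For $u>0$, the laws of $(B(s))_{t_0/2\le s\le t_0}$ and $(B(s+u))_{t_0/2\le s\le t_0}$ are equivalent. Hence $y(B)$ is a semimartingale on $[0,\infty)$. The strong Markov property at hitting times gives the same for every starting point. By [4, Section 5], only DC functions have this property. $\square$

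We study the BSVIE
$$Y(t)=F(X(t))+\int_t^Tf(s,X(t),Y(s),Z(t,s))\,ds-\int_t^TZ(t,s)\,dB(s).\tag{2.1}$$
The coefficients are random, so they may depend on $X(T)$ and $X(s)$ as in (1.2). In Sections 2–4 we assume the following.

(i) $f(s,x,y,z)=g(s,y,z)+h(s,x,y,z)$. Both terms are progressively measurable, uniformly Lipschitz in $(x,y,z)$, and in $\mathbb H^2$ at the origin.

(ii) The map $z\mapsto g$ is a difference of convex $L$-Lipschitz functions. The map $(x,z)\mapsto h$ is $C^2$ with uniformly bounded second derivatives.

(iii) $F$ is an $\mathcal F_T$-measurable random DC function, $F(0)\in L^2$, and each $\|F\|_R$ has moments of all orders. Moreover $\mathbb E\int_0^T(|X(t)|^2+|F(X(t))|^2)dt<\infty$.

Then (2.1) has a unique square integrable solution [21]. We use the standard $L^p$ estimates for BSDEs [3, 6] without further comment.

### 2.1 Freezing the reference process

As in [1], we regard $Y$ as known and solve, for each $x$, the BSDE
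$$U_t(x)=F(x)+\int_t^Tf(s,x,Y(s),V_s(x))\,ds-\int_t^TV_s(x)\,dB(s).\tag{2.2}$$
By stability and Kolmogorov's criterion, $U$ has a jointly continuous version. For a.e. $t$, equation (2.1) is the BSDE (2.2) on $[t,T]$ with the $\mathcal F_t$-measurable parameter $X(t)$. Approximating this parameter by simple random variables gives
$$Y(t)=U_t(X(t)).$$
We always take this continuous version. From now on the arguments $(s,Y(s))$ of the driver are kept fixed and are omitted.

To prove that $U_t(X(t))$ is a semimartingale, we make three reductions.

1. We stop $X$ so that $|X|$, the variation of $A$, $\langle X\rangle$ and $\sup_x\ell^x_t$ are bounded. The last process is finite, adapted and left-continuous, hence locally bounded.
2. We rescale $x$ so that $|X|\le1/4$. We then compose the data with a smooth, piecewise monotone, $1$-periodic function that equals $x$ on $[-1/4,1/4]$. Thus $x\in\mathbb T=\mathbb R/\mathbb Z$.
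3. We mollify $F$ in $x$, $g$ in $z$, and $h$ in $(x,z)$.

We call the result the *regularised problem*. Constants $C$ never depend on the mollification. Let $\Lambda\ge1$ be a random variable with all moments, also independent of the mollification, that bounds $\sup|F'|+\int_{\mathbb T}|F''|$. Put $\Lambda_t=(\mathbb E_t\Lambda^4)^{1/4}$. Primes on $U$ and $V$ denote derivatives in $x$.

In the regularised problem, $x\mapsto(U(x),V(x))$ is $C^2$, with derivatives in $\mathbb S^p\times\mathbb H^p$ for every $p$, and
$$dU'=-(\beta V'+h_x)\,ds+V'dB,\qquad U_T'=F',\tag{2.3}$$
$$dU''=-(\beta V''+S)\,ds+V''dB,\qquad U_T''=F''.\tag{2.4}$$
Here
$$\beta=g_z(V)+h_z(x,V),\qquad S=g_{zz}(V)V'^2+r,\qquad |r|\le C(1+V'^2).$$
Equation (2.3) is [6, Proposition 2.4]. The same argument with difference quotients gives (2.4), since $V'^2\in L^p(\Omega;L^1(ds))$ for all $p$. We choose jointly measurable versions, so that $V_s\in H^2(\mathbb T)$ for a.e. $(s,\omega)$.

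Let $\mathbb E^x$ be the expectation under the density $\mathcal E(\int\beta(x)dB)_T$. Since $\beta$ is bounded, (2.3) gives
$$|U'_t|\le C\Lambda_t,\qquad \mathbb E_t^x\int_t^TV_s'(x)^2ds\le C\Lambda_t^2,\qquad\|V'(x)\|_{\mathbb H^p}\le C_p.\tag{2.5}$$
By Sobolev's inequality on $\mathbb T$, we also have $\mathbb E\int_0^T\sup_x|V_s(x)|^2ds\le C$.

### 2.2 The covariation term

The Itô–Wentzell formula contains two terms that (2.5) does not control. The first is bounded under (i)–(iii) alone.

**Lemma 2.2.** *For every $c\in\mathbb T$, we have $\mathbb E\int_0^T|V_t'(X(t)-c)\,\sigma_t|\,dt\le C$.*

*Proof.* Put $p=3/2$, $\alpha=3/5$ and $\Delta_k\varphi=\varphi(\cdot+2^{-k})-\varphi$. We use the Besov seminorm
$$[\varphi]^p=\sum_{k\ge1}2^{k\alpha p}\int_{\mathbb T}|\Delta_k\varphi|^pdx .$$
If $\varphi$ is continuous with mean zero, telescoping its averages over $[x,x+2^{-k}]$ gives
$$\varphi(x)=-\sum_{k\ge1}2^{k-1}\int_x^{x+2^{-k}}\Delta_k\varphi(u)\,du.\tag{2.6}$$
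In particular, $\|\varphi\|_{L^p}\le C[\varphi]$.

Bourdaud and Meyer [2] and Oswald [13] proved that
$$\||u|\|_{B^s_{p,p}(\mathbb R)}\le C\|u\|_{B^s_{p,p}(\mathbb R)},\qquad 0<s<1+1/p.$$
Let $v\in H^2(\mathbb T)$, and let $a$ be in its range. Apply this inequality with $s=1+\alpha$ to $v-a$ times a nonnegative cutoff. We obtain $[\,|v-a|'\,]\le C[v']$, and this is trivial for other values of $a$. Since $g'(z)$ is a bounded constant plus $\frac12\int\operatorname{sign}(z-a)g''(da)$, it follows that
$$[(g\circ v)']\le C[v'].\tag{2.7}$$

For $I=[t_1,t_2]$, set
$$\mathcal V(I)=\sum_k2^{k\alpha p}\int_{\mathbb T}\mathbb E\Big(\int_I|\Delta_kV'_s|^2ds\Big)^{p/2}dx .$$
This is finite in the regularised problem. The process $\Delta_kU'$ solves a BSDE with source $\Delta_k(g(V))'+\Delta_k(h(\cdot,V))'$. By (2.7) and two applications of Hölder's inequality,
$$\sum_k2^{k\alpha p}\int_{\mathbb T}\mathbb E\Big(\int_I|\Delta_k(g(V))'|ds\Big)^pdx\le C|I|^{p-1}\,\mathbb E\int_I[V_s']^pds\le C|I|^{p/2}\mathcal V(I).$$
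For the other source term,
$$|\Delta_k(h(\cdot,V))'|\le C|\Delta_kV'|+C(2^{-k}+|\Delta_kV|)(1+|V'|).$$
By (2.5), the last product has norm at most $C2^{-k}$ in $L^p(\Omega;L^1(ds))$. The inequalities of Doob and Burkholder–Davis–Gundy now give
$$\mathbb E\big([U'_{t_1}]^p\big)+\mathcal V(I)\le C\,\mathbb E\big([U'_{t_2}]^p\big)+C|I|^{p/2}\mathcal V(I)+C.$$
Also $\mathbb E([F']^p)\le C$, because $\int_{\mathbb T}|\Delta_kF'|^p\le C\Lambda^p2^{-k}$ and $\alpha p<1$. Backward iteration over short intervals yields $\mathcal V([0,T])\le C$.

Finally, apply (2.6) to $V_t'$. The $d\langle X\rangle$-time spent by $X-c$ in an arc of length $2^{-k}$ is at most $C2^{-k}$. By Cauchy–Schwarz, the expectation in the lemma is at most
$$C\sum_k2^{k/2}\int_{\mathbb T}\mathbb E\Big(\int_0^T|\Delta_kV_t'(u)|^2dt\Big)^{1/2}du\le C\sum_k2^{k(1/2-\alpha)}<\infty.\qquad\square$$

**Proposition 2.3.** *Suppose that, for each stopping of $X$ as above, the regularised problems satisfy*
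$$\sup_{c\in\mathbb T}\mathbb E\int_0^T\big(U_t''(X(t)-c)\big)^-d\langle X\rangle_t\le C.\tag{2.8}$$
*Then $Y$ is a semimartingale.*

*Proof.* Let $\tilde U,\tilde V,\tilde f$ be the convolutions in $x$ of $U,V,f(\cdot,V)$ with a smooth probability kernel. The Itô–Wentzell formula [12] gives
$$d\tilde U_t(X(t))=(\tilde V+\sigma\tilde U')\,dB-\tilde f\,dt+\tilde U'dA+\sigma\tilde V'dt+\tfrac12\tilde U''d\langle X\rangle,$$
where all fields are evaluated at $X(t)$. The first term is a square integrable martingale. The next three have expected total variation at most $C$, by (2.5) and Lemma 2.2. The negative part of the last term is bounded by (2.8). Taking expectations bounds its positive part as well. Thus $\tilde U_t(X(t))$ has mean variation at most $C$.

Mollifying the data at scale $\varepsilon$ changes $U_t(x)$ by at most $C\varepsilon\Lambda_t$, and so does convolving $U$ at that scale. Hence the bound passes to the original continuous process $U_t(X(t))$. $\square$

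## 3 Semimartingale theorem for option-type positions

We say that $F$ is of *option type* if each $\|F\|_R$ is bounded by a deterministic constant. Examples are $\pm(\xi-x)^+$ and $\pm|\xi-x|$, for any $\xi\in L^2(\mathcal F_T)$. Throughout this section, $N_n=2^{2^n}$ for $n\ge0$.

**Definition 3.1.** For a bounded Borel function $\varphi$ and a probability measure $\nu$ on $\mathbb R$, put
$$e_n(\varphi,\nu)=\inf\{\|\varphi-q\|_{L^2(\nu)}:q\text{ is }N_n\text{-Lipschitz}\},\qquad\Gamma(\varphi,\nu)=\sum_{n\ge0}2^{n/2}e_n(\varphi,\nu).$$
We say that $\varphi$ satisfies **(G)** if $\Gamma(\varphi,\nu)<\infty$ for every $\nu$.

**Remark 3.2.** If $\omega$ is the modulus of continuity of $\varphi$, then
$$\int_0^{1/2}\frac{\omega(\delta)\,d\delta}{\delta\sqrt{|\log\delta|}}<\infty\quad\Longrightarrow\quad\text{(G)}\quad\Longrightarrow\quad\int_0^{1/2}\frac{\omega(\delta)^2}{\delta}\,d\delta<\infty.$$
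For the first implication, mollify $\varphi$ at scale $1/N_{n-1}$. For the second, take $|z_n-z_n'|\le1/N_{n+1}$ and $\nu=\frac12\sum_n\pi_n(\delta_{z_n}+\delta_{z_n'})$. Then
$$e_n(\varphi,\nu)\ge\tfrac12\sqrt{\pi_n}\,\big(|\varphi(z_n)-\varphi(z_n')|-1/N_n\big).\tag{3.1}$$
The probability vector $(\pi_n)$ is arbitrary, so (G) forces $\sum_n2^n\omega(1/N_{n+1})^2<\infty$.

Derivatives of DC functions are taken from the right.

**Theorem 3.3.**

*(a) Let $g(s,y,z)=(g_1-g_2)(z+a(s,y))$, where $a$ is progressively measurable, $g_1,g_2$ are convex and Lipschitz, and $g_1',g_2'$ satisfy (G). Then the solution $Y$ of (2.1) is a semimartingale for every $X$, every $h$ and every $F$ of option type.*

*(b) Let $g:\mathbb R\to\mathbb R$ be Lipschitz and DC. Take $f=g(z)$ and $X=B$. If $Y$ is a semimartingale for every $F$ of option type, then $g\in C^1$ and $\Gamma(g',\nu)<\infty$ for every compactly supported $\nu$.*

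*(c) Let $g:\mathbb R\to\mathbb R$ be convex and Lipschitz, with $g'$ Lipschitz outside a compact interval. The risk measure generated by $g$ maps every option-type position $-F(X(\cdot))$ to a semimartingale if and only if $g'$ satisfies (G).*

For instance, the coherent risk measure with $g(z)=\kappa|z|$, $\kappa>0$, does not have this property. Next, let $g$ be even, convex, smooth away from $0$ and affine for large $z$, with $g'(z)=|\log z|^{-\alpha}$ for small $z>0$. By Remark 3.2, the property holds exactly when $\alpha>1/2$.

### 3.1 Sufficiency

We first turn (G) into a pointwise statement.

**Lemma 3.4.** *If $\varphi$ satisfies (G), there are summable weights $w_n\ge2^{-n}$ and $N_n$-Lipschitz functions $q_n$, with $|q_n|\le\|\varphi\|_\infty$, such that*
$$\sup_z\sum_n\frac{2^n}{w_n}|\varphi(z)-q_n(z)|^2<\infty .$$

*Proof.* First, $\Gamma^*:=\sup_\nu\Gamma(\varphi,\nu)$ is finite. Otherwise, choose $\nu_k$ with $\Gamma(\varphi,\nu_k)\ge4^k$. The measure $\nu=3\sum_{k\ge1}4^{-k}\nu_k$ then has $\Gamma(\varphi,\nu)\ge2^k$ for every $k$, contrary to (G).

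Let $\mathcal K$ be the set of sequences $(w_n,q_n)$ such that $w_n\ge2^{-n}$, $\sum w_n\le2+\Gamma^*$, and $q_n$ is $N_n$-Lipschitz and bounded by $\|\varphi\|_\infty$. It is convex and compact for pointwise convergence. The functions
$$\Psi_{z,m}=\sum_{n\le m}2^n|\varphi(z)-q_n(z)|^2/w_n$$
are continuous and convex on $\mathcal K$.

Given a finitely supported $\nu$, choose $q_n$ attaining $e_n(\varphi,\nu)$ and put $w_n=2^{-n}+2^{n/2}e_n(\varphi,\nu)$. Then $\int\Psi_{z,m}\,\nu(dz)\le\Gamma^*$ for all $m$. So every finite convex combination of the $\Psi_{z,m}$ has minimum at most $\Gamma^*$. By Fan's minimax theorem [7], there is a point of $\mathcal K$ at which all the $\Psi_{z,m}$ are at most $\Gamma^*$. $\square$

Assume now the hypotheses of (a), and consider the regularised problem. Put $\bar g=g_1+g_2$ and $\gamma=\bar g'(V+a)$. Since $\Lambda$ is constant, $U'$ is bounded. Itô's formula for $U'^2$ gives, for every stopping time $\tau$,
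$$\mathbb E_\tau\int_\tau^TV_s'(x)^2ds\le C.\tag{3.2}$$
For $s\ge\tau$, define $D_s(x)$ and $\Pi_s(x)$ by
$$dD=\beta D\,dB,\quad D_\tau=1,\qquad d\Pi=(\beta\Pi+\gamma)\,dB,\quad\Pi_\tau=0.\tag{3.3}$$
These fields, and their approximations below, have jointly continuous versions by Kolmogorov's criterion.

**Lemma 3.5.** *For each $\varepsilon\in(0,1/2)$ there is $\delta>0$, independent of $\tau$ and of the mollification, such that*
$$\mathbb P\Big(\sup_{x\in\mathbb T}\ \sup_{\tau\le s\le(\tau+\delta)\wedge T}|D_s(x)-1|\vee|\Pi_s(x)|>\varepsilon\ \Big|\ \mathcal F_\tau\Big)\le\varepsilon .$$

*Proof.* All probabilities below are conditional on $\mathcal F_\tau$.

*Step 1: approximation.* Apply Lemma 3.4 to $g_1'$ and $g_2'$, obtaining $(w_n^i,q_n^i)$ for $i=1,2$. By Jensen's inequality, its conclusion survives mollification with the same constants. Put
$$\beta_n=(q_n^1-q_n^2)(V+a)+h_z(x,V),\qquad\gamma_n=(q_n^1+q_n^2)(V+a),\qquad\beta_{-1}=\gamma_{-1}=0.$$
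Let $\kappa_n=2^n/\sum_i(w_n^i+w_{n-1}^i)$, with $w^i_{-1}=0$. Then $\beta_n\to\beta$ and $\gamma_n\to\gamma$ uniformly, and
$$\kappa_n\le4^n,\qquad\sum_n\frac{2^n}{\kappa_n}\le C,\qquad\sum_n\kappa_n\big(|\beta_n-\beta_{n-1}|^2+|\gamma_n-\gamma_{n-1}|^2\big)\le C.\tag{3.4}$$

Let $D_n,\Pi_n$ solve (3.3) with coefficients $\beta_n,\gamma_n$. Fix $m$. Let $\vartheta$ be the first time at which $\max_{n\le m}\sup_x|D_n-1|\vee|\Pi_n|$ reaches $\varepsilon$, capped at $(\tau+\delta)\wedge T$. We work on $[\tau,\vartheta]$ with $n\le m$.

Let $(R_n,c_n)$ stand for either $(D_n-1,\beta_n)$ or $(\Pi_n,\gamma_n)$. In both cases $dR_n=(\beta_nR_n+c_n)dB$. Variation of constants gives
$$R_n-R_{n-1}=D_{n-1}\int_\tau^{\cdot}H_n\,(dB-\beta_{n-1}ds),\qquad H_n=\frac{(\beta_n-\beta_{n-1})R_n+c_n-c_{n-1}}{D_{n-1}}.\tag{3.5}$$
By (3.4), we have $\sum_n\kappa_nH_n^2\le C$ and $\sum_n|H_n|\le C$.

The coefficients $\beta_n,\gamma_n$ are $CN_n$-Lipschitz functions of $(x,V)$. So (3.2) and Gronwall's lemma bound $\mathbb E_\tau\sup_s|R_n(x)-R_n(x')|^2$ by $CN_n^2|x-x'|^2$. Consequently,
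$$\mathbb E_\tau\int_\tau^\vartheta|H_n(x)-H_n(x')|^2ds\le CN_n^2|x-x'|^2.\tag{3.6}$$

*Step 2: chaining.* Let $\lambda\ge2$ be a power of $2$, and put
$$\Theta_n^\pm=\pm\int_\tau^\cdot H_n\,dB-\frac{\lambda\kappa_n}2\int_\tau^\cdot H_n^2\,ds,\qquad\eta_n=(\lambda^28^nN_n)^{-2}.$$
For fixed $x$, the process $\exp(\lambda\kappa_n\Theta_n^\pm)$ is a martingale. Hence
$$\sup_s\Theta_n^\pm(x)\le\frac{2\log(1/\eta_n)}{\lambda\kappa_n}\tag{3.7}$$
fails with probability at most $\eta_n^2$. Outside an event of probability $2\sum_n\eta_n\le C\lambda^{-4}$, inequality (3.7) therefore holds for all $n$, both signs, and all $x$ in the grid $\eta_n\mathbb Z/\mathbb Z$. By (3.4), its right-hand sides sum to at most $C(1+\log\lambda)/\lambda$.

By (3.6), the conditional $L^2$ norm of $\sup_s|\Theta_n^\pm(x)-\Theta_n^\pm(x')|$ is at most $C\lambda4^nN_n|x-x'|$. Let $x_n$ be the grid point immediately to the left of $x$. Summing over the finer dyadic grids gives
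$$\mathbb E_\tau\sup_{s,x}|\Theta_n^\pm(x)-\Theta_n^\pm(x_n)|\le C\lambda4^nN_n\eta_n^{1/2}=C2^{-n}/\lambda .$$
By Markov's inequality, these errors sum to at most $\lambda^{-1/2}$, outside an event of probability $C\lambda^{-1/2}$. Off the exceptional events, for all $x$ and $s\le\vartheta$,
$$\sum_{n\le m}\Big|\int_\tau^sH_n\,dB\Big|\le\frac\lambda2\int_\tau^s\sum_{n\le m}\kappa_nH_n^2\,dr+C\lambda^{-1/2}\le C(\lambda\delta+\lambda^{-1/2}).$$
By (3.5), every $|R_n|$ satisfies a bound of the same form.

Choose $\lambda$ large and then $\delta$ small, independently of $m$. With probability at least $1-\varepsilon$, the level $\varepsilon$ is then not reached by time $(\tau+\delta)\wedge T$. For each $x$, we have $(D_m,\Pi_m)\to(D,\Pi)$ in $\mathbb S^2$. Continuity in $x$ completes the proof. $\square$

*Proof of Theorem 3.3(a).* Take $\delta$ from Lemma 3.5 with $\varepsilon=1/12$, and let $t_2-t_1\le\delta$. Put
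$$M_t=\int_{\mathbb T}|U_t''|\,dx,\qquad\Phi_t=\int_0^t\!\!\int_{\mathbb T}\bar g''(V+a)V'^2\,dx\,ds=-\int_0^t\!\!\int_{\mathbb T}\gamma V''\,dx\,ds .$$
The last equality is an integration by parts. Define
$$K=\sup_\tau\|M_\tau\|_\infty,\qquad J=\sup_\tau\|\mathbb E_\tau[\Phi_{t_2}-\Phi_\tau]\|_\infty,$$
where $\tau$ ranges over stopping times with values in $[t_1,t_2]$. In the regularised problem, $U''$ is bounded by (2.4) and (2.5), so $K$ is finite. By (3.2), $J$ is finite and
$$\mathbb E_\tau\int_\tau^{t_2}\!\!\int_{\mathbb T}|S|\,dx\,ds\le J+C.$$

Let $\vartheta$ be the first time after $\tau$ at which $\sup_x|D-1|\vee|\Pi|$ reaches $1/6$, capped at $t_2$. Then $\mathbb P(\vartheta<t_2|\mathcal F_\tau)\le1/12$. Itô's formula for $DU''$ and $\Pi U''$ gives
$$U_\tau''=\mathbb E_\tau\Big[D_\vartheta U_\vartheta''+\int_\tau^\vartheta DS\,ds\Big],\qquad\mathbb E_\tau\int_\tau^\vartheta\gamma V''ds=\mathbb E_\tau\Big[\Pi_\vartheta U_\vartheta''+\int_\tau^\vartheta\Pi S\,ds\Big].$$
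Integrate in $x$, and use $\mathbb E_\tau[\Phi_{t_2}-\Phi_\vartheta]\le J/12$. This yields
$$K\le\tfrac76\big(\|M_{t_2}\|_\infty+\tfrac1{12}K+J+C\big),\qquad J\le\tfrac16(K+J+C)+\tfrac1{12}J.$$
Thus $J\le\frac29K+C$ and $K\le2\|M_{t_2}\|_\infty+C$. Since $M_T\le\Lambda$, backward iteration gives $K+J\le C$ on every such interval.

It remains to check (2.8). Put $\Xi(x)=|U_\vartheta''(x)|+\int_\tau^\vartheta|S_s(x)|ds$. Then $\mathbb E_\tau\int_{\mathbb T}\Xi\,dx\le C$, and $|U_s''(x)|\le2\mathbb E_s\Xi(x)$ for $s\in[\tau,\vartheta]$. The occupation formula [17, Chapter VI] and optional projection give
$$\mathbb E_\tau\int_\tau^\vartheta|U_s''(X(s)-c)|\,d\langle X\rangle_s\le2\int_{-1/4}^{1/4}\mathbb E_\tau\big[\Xi(x-c)(\ell^x_\vartheta-\ell^x_\tau)\big]dx\le C.$$
Let $Q=\sup_\tau\|\mathbb E_\tau\int_\tau^{t_2}|U_s''(X(s)-c)|\,d\langle X\rangle_s\|_\infty$. This is finite, and splitting the integral at $\vartheta$ gives $Q\le C+Q/12$. Hence (2.8) holds, and Proposition 2.3 applies. $\square$

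### 3.2 Necessity

Here $f=g(z)$ and $X=B$. Subtracting a constant from $g$ changes $Y$ by an affine function of $t$, so we assume $g(0)=0$. If $F$ depends only on the increments of $B$ after $t_0$, then $y:=U_{t_0}$ is a deterministic function and
$$Y(t)=y(B(t)),\qquad t\le t_0.\tag{3.8}$$

**Proposition 3.6.** *Let $g$ be Lipschitz and DC. Let $\nu$ be a compactly supported probability measure such that $g$ is differentiable $\nu$-a.e. and $\Gamma(g',\nu)=\infty$. Fix $0<t_0<t_1\le T$. There are a point $x_*$ and a bounded $F$ of option type, depending only on the increments of $B$ over $[t_0,t_1]$, such that $y$ is Lipschitz but is not DC on any neighbourhood of $x_*$.*

*Proof. Step 1: partitions.* Put $\varepsilon_n=1/N_{n+4}$. Let $\mathcal D_n$ and $\mathcal D_n'$ be the partitions of $\mathbb R$ into half-open cells with endpoints in $\varepsilon_n\mathbb Z$ and $\frac13+\varepsilon_n\mathbb Z$, respectively. Put
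$$d_n=\|g'-\mathbb E_\nu[g'|\mathcal D_n]\|_{L^2(\nu)},$$
and define $d_n'$ likewise. The two grids are at distance $\varepsilon_n/3$. So every open interval of that length lies in a cell of one of the partitions.

Take the partition of unity formed by the hat functions on a grid of mesh $\varepsilon_n/6$. Multiply each hat by the $\nu$-mean of $g'$ on a cell containing the interior of its support, using $0$ for a null cell. The sum $q$ is $CN_{n+4}$-Lipschitz, and $\|g'-q\|_{L^2(\nu)}^2\le d_n^2+d_n'^2$ by convexity. Hence $e_{n+5}(g',\nu)\le d_n+d_n'$ for large $n$.

Exchanging the two sequences of partitions if necessary, we have $\sum2^{n/2}d_n=\infty$. Put $b_n=(d_n^2-d_{n+1}^2)^{1/2}$. Martingale convergence gives $d_n\to0$, so $d_n\le\sum_{j\ge n}b_j$. Therefore
$$\sum_n2^{n/2}b_n=\infty,\qquad\sum_nb_n^2<\infty.\tag{3.9}$$

*Step 2: an unbounded Gaussian process.* Consider the tree of words $u=(i_0,\dots,i_{n-1})$ with $1\le i_j\le N_j$. Put $I_\emptyset=[0,1]$. For $u$ of length $n$, cut $I_u$ into $N_n$ equal intervals $J_{ui}$, and let $I_{ui}$ be the closed middle third of $J_{ui}$. Then $|I_{ui}|\ge1/N_{n+2}$. Choose smooth functions $\chi_{ui}$, supported in the interior of $J_{ui}$ and equal to $1$ on $I_{ui}$, with $C^2$ norm at most $CN_{n+3}$. Let $\mathcal C=\bigcap_n\bigcup_{|u|=n}I_u$.

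Attach a random cell of $\mathcal D_n$ to each word of length $n$, as follows. The cell at the root is drawn according to $\nu$. Given the cells of generation $n$, each child independently draws a subcell of its parent's cell, according to $\nu$ conditioned on that cell. Let $z_u$ be the left endpoint of the cell at $u$, and put
$$v(x)=z_\emptyset+\sum_{u,i}(z_{ui}-z_u)\chi_{ui}(x).$$
The terms with $|u|=n$ have disjoint supports and $C^2$ norm at most $C\varepsilon_nN_{n+3}=C/N_{n+3}$. So $\|v\|_{C^2}$ has a deterministic bound, and $v$ is constant outside $[0,1]$.

For $x\in\mathcal C$, let $u_n(x)$ be the word of length $n$ with $x\in I_{u_n(x)}$. Then $v(x)=\lim_nz_{u_n(x)}$ has law $\nu$. If the words of $x$ and $x'$ have a common initial segment of length exactly $n$, conditional independence gives
$$\mathbb E\,g'(v(x))g'(v(x'))=\|g'\|_{L^2(\nu)}^2-d_n^2.$$

Realise these random choices on $[t_0,t_1]$ with normalised Lebesgue measure. This gives a *deterministic* function $v(s,x)$. Put
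$$W(x)=\int_{t_0}^{t_1}g'(v(s,x))\,dB(s),\qquad x\in\mathcal C.$$
Comparing covariances, $(t_1-t_0)^{-1/2}W$ has the law of $c\,\zeta_\emptyset+\sum_nb_n\zeta_{u_{n+1}(x)}$. Here the $\zeta_u$ are independent standard Gaussians, and $c^2=\|g'\|_{L^2(\nu)}^2-d_0^2$.

Start from any word $u$. For $m$ generations follow the child with the largest $\zeta$, and afterwards follow the first child. The gains in these $m$ generations are independent. The gain at level $n$ has mean at least a constant times $2^{n/2}b_n$, and variance at most $b_n^2$. By (3.9), the maxima of $W$ over suitable finite subsets of $\mathcal C\cap I_u$ tend to infinity in probability. The same holds for
$$D(x)=\exp\Big(W(x)-\tfrac12\int_{t_0}^{t_1}g'(v(s,x))^2ds\Big).$$

*Step 3: linearisation.* The process $\int_{t_0}^tv(s,\cdot)dB(s)$ is continuous with values in $H^2(-1,2)$. Let $\vartheta$ be the first time its norm reaches a fixed level, capped at $t_1$. Choose the level so that $\Omega_0=\{\vartheta=t_1\}$ has probability at least $1/2$. Put
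$$F_0(x)=\int_{t_0}^\vartheta v(s,x)\,dB(s)-\int_{t_0}^\vartheta g(v(s,x))\,ds.$$
By Lemma 2.1(a), $F_0$ is bounded and of option type. For this terminal value, $V=v\mathbf 1_{(t_0,\vartheta]}$ and $U_{t_0}=0$.

Fix $x\in\mathcal C$ and an event $\Omega'\subset\Omega_0$ determined by the increments over $[t_0,t_1]$. Let $(U^\varepsilon,V^\varepsilon)$ solve the BSDE with terminal value $F_0(x)+\varepsilon\mathbf 1_{\Omega'}$. Put $\beta^\varepsilon=(g(V^\varepsilon)-g(V))/(V^\varepsilon-V)$, with value $g'(V)$ where the denominator vanishes. Then
$$U_{t_0}^\varepsilon=\varepsilon\,\mathbb E\Big[\mathbf 1_{\Omega'}\,\mathcal E\Big(\int_{t_0}^\cdot\beta^\varepsilon dB\Big)_\vartheta\Big].$$
As $\varepsilon\downarrow0$, we have $V^\varepsilon\to V$ in $\mathbb H^2$. Moreover, $g$ is differentiable at $v(s,x)$ for a.e. $s$. So $\beta^\varepsilon\to g'(v)$ boundedly and in measure on $[t_0,\vartheta]$, and
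$$U_{t_0}^\varepsilon/\varepsilon\longrightarrow\mathbb E[\mathbf 1_{\Omega'}D(x)].\tag{3.10}$$

*Step 4: the payoff.* For $k\ge1$, let $u^k$ be the word consisting of $k$ ones followed by a two. The intervals $J_{u^k}$ have disjoint interiors and converge to a point $x_*$. By Step 2, there are finite sets $\mathcal S_k\subset\mathcal C\cap I_{u^k}$ with
$$\mathbb E\Big[\mathbf 1_{\Omega_0}\max_{x\in\mathcal S_k}D(x)\Big]\ge4^k.$$
Partition $\Omega_0$ into events $\Omega_{k,x}$, $x\in\mathcal S_k$, on which $x$ attains this maximum. Define
$$F(\cdot)=F_0(\cdot)+\sum_{k\ge1}2^{-k}\sum_{x\in\mathcal S_k}\mathbf 1_{\Omega_{k,x}}\big(r_k-|\cdot-x|\big)^+ .$$
The radii $r_k$ are chosen so small that the intervals $[x-r_k,x+r_k]$ are disjoint and lie in the interior of $J_{u^k}$. For each $\omega$ and $k$, at most one tent is present. Thus $F$ is bounded, uniformly Lipschitz and of option type, and $y$ is Lipschitz.

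Equation (2.2) is solved separately at each point, so $y(x\pm r_k)=0$ for $x\in\mathcal S_k$. By (3.10), we may also take $r_k$ so small that
$$\sum_{x\in\mathcal S_k}y(x)\ge\tfrac12\,2^{-k}r_k\,4^k.$$
On each tent, the essential variation of $y'$ is at least $2y(x)/r_k$. Its essential variation on $J_{u^k}$ is therefore at least $2^k$, which proves the claim. $\square$

*Proof of Theorem 3.3(b) and (c).* Under the hypothesis of (b), Proposition 3.6, (3.8) and Lemma 2.1(b) show that $\Gamma(g',\nu)<\infty$ whenever $\nu$ has compact support and $g$ is differentiable $\nu$-a.e.

Suppose that $g'$ has a jump. Choose points of differentiability $z_n,z_n'$ on its two sides, with $|z_n-z_n'|\le1/N_{n+1}$. Then (3.1) with $\pi_n=2^{-n-1}$ gives such a $\nu$ with $\Gamma(g',\nu)=\infty$, a contradiction. Hence $g\in C^1$, and (b) follows.

In (c), sufficiency is (a) with $g_2=0$. For necessity, choose a smooth compactly supported $\chi$ such that $(1-\chi)g'$ is Lipschitz. Given $\nu$, part (b) provides bounded approximations $q_n$ of $g'$ for the restriction of $\nu$ to $\operatorname{supp}\chi$. The functions $\chi q_n+(1-\chi)g'$ are $N_{n+1}$-Lipschitz for large $n$, and they show that $\Gamma(g',\nu)<\infty$. $\square$

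## 4 Dynamic risk measures and convexity

Condition (G) can be dropped when the payoff is semiconvex and the driver is convex. This covers every convex risk measure with a Lipschitz driver, applied to a smooth position.

**Theorem 4.1.** *Let $g(s,y,z)$ be convex in $z$. Suppose that for each $R$ there is a random variable $\Lambda^R$, with all moments, such that $F(x)+\Lambda^Rx^2$ is convex on $(-R,R)$. Then the solution $Y$ of (2.1) is a semimartingale for every $X$ and $h$. The same conclusion holds if these assumptions are satisfied by $-g$ and $-F$.*

*Proof.* In the regularised problem we may enlarge $\Lambda$ so that $F''\ge-\Lambda$. Convexity of $g$ gives $S\ge-C(1+V'^2)$. By (2.4) and (2.5),
$$U_t''(x)=\mathbb E_t^x\Big[F''(x)+\int_t^TS_s(x)\,ds\Big]\ge-C\Lambda_t^2 .$$
Since $\langle X\rangle_T$ is bounded and $\sup_t\Lambda_t^2$ is integrable, (2.8) holds. Proposition 2.3 gives the first assertion. For the second, apply it to $(-Y,-Z)$. $\square$

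Convexity of the driver cannot be replaced by the DC property, even for positions that are affine in the reference process.

**Theorem 4.2.** *Let $g:\mathbb R\to\mathbb R$ be continuous and piecewise affine, with finitely many pieces. The solution of*
$$Y(t)=\xi+\eta B(t)+\int_t^Tg(Z(t,s))\,ds-\int_t^TZ(t,s)\,dB(s)$$
*is a semimartingale for all $\xi,\eta\in\bigcap_{p<\infty}L^p(\mathcal F_T)$ if and only if $g$ is convex or concave.*

*Proof.* Sufficiency follows from Theorem 4.1. Suppose that $g$ is neither convex nor concave, and normalise $g(0)=0$. There are points $a_\pm$ and constants $c_\pm,r>0$ such that $g(z)\mp c_\pm|z-a_\pm|$ is affine on $[a_\pm-r,a_\pm+r]$.

Since $g'$ has a jump, Proposition 3.6 applies with the measure from (3.1). Take $t_0=T/4$ and $t_1=T/2$, and call the resulting payoff $F_1$. We use the two kinks of $g$ to generate $F_1$ from an affine terminal value.

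Put $T_+=(T/2,3T/4]$ and $T_-=(3T/4,T]$. Let $J$ be an open interval of length at most $1$, centred at $x_*$. On $J$, the function $F_1(x)$ differs from $\frac12\int_J|x-u|F_1''(du)$ by an affine function. Using the quantile functions of the positive and negative parts of $F_1''$, we write this integral as
$$m_+\int_{T_+}|x-u_+(s)|\,ds-m_-\int_{T_-}|x-u_-(s)|\,ds .$$
Here $u_\pm(s)\in\bar J$ and $m_\pm\ge0$ are determined by $F_1$, and $m_\pm\le C$ independently of $J$. Define the adapted field
$$V_s(x)=a_\pm+\frac{m_\pm}{c_\pm}\big(x-u_\pm(s)\big),\qquad s\in T_\pm .$$
If $J$ is short enough, then $|V_s(x)-a_\pm|\le r$ for $x\in J$. Hence
$$F_1(x)-\int_{T/2}^Tg(V_s(x))\,ds+\int_{T/2}^TV_s(x)\,dB(s)$$
is affine on $J$; write it as $\xi+\eta x$. The variables $\xi,\eta$ have all moments and depend only on the increments of $B$ after $t_0$.

For the terminal value $\xi+\eta x$, uniqueness gives $U_{T/2}(x)=F_1(x)$ for $x\in J$. So the Lipschitz function $U_{t_0}$ is not DC. By (3.8) and Lemma 2.1(b), $Y$ is not a semimartingale. $\square$

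## 5 Markovian BSVIEs

We return to (1.2), where
$$dX(t)=b(t,X(t))\,dt+\sigma(t,X(t))\,dB(t).$$
We make the following assumptions.

- The functions $b,\sigma$ are bounded and Lipschitz in both variables, and $\inf\sigma>0$.
- The function $F$ is continuous. For some $k\ge1$ and all $R$,
$$|F(x,\xi)|\le C(1+|x|+|\xi|)^k,\qquad\|F(\cdot,\xi)\|_R\le C_R(1+|\xi|)^k.$$

In this setting, parabolic smoothing removes the obstructions of Sections 3 and 4.

**Theorem 5.1.**

*(a) Let $g$ be Lipschitz on $\mathbb R^4$. Suppose that, for each $R$, the function $(x,z)\mapsto g(x,\xi,y,z)$ is a difference of convex functions on $(-R,R)\times\mathbb R$ whose Lipschitz constants are bounded uniformly in $(\xi,y)$. Then the solution $Y$ of (1.2) is a semimartingale.*

*(b) Let $g=g(z)$ be Lipschitz. Consider all $X$ and $F$ as above for which $F$ is also Lipschitz in $\xi$, locally uniformly in $x$. Then $Y$ is a semimartingale for all these data if and only if $g$ is DC.*

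*Proof.* (a) Let $P_{t,s}$ be the transition operator of $X$, and put $K_{t,s}=\sigma(t,\cdot)\partial_\xi P_{t,s}$. By the Gaussian bounds for the fundamental solution [8, Chapter 1], the kernel of $K_{t,s}$ is bounded in absolute value by $C(s-t)^{-1}e^{-c|\xi-\xi'|^2/(s-t)}$. For continuous $\chi$ of polynomial growth, the martingale integrand of $\chi(X(s))$ is $K_{t,s}\chi(X(t))$, $t<s$.

For a continuous function $\varphi(s,x,\xi)$ on $[0,T)\times\mathbb R^2$, define
$$u=P_{t,T}F+\int_t^TP_{t,s}\varphi(s)\,ds,\qquad q=K_{t,T}F+\int_t^TK_{t,s}\varphi(s)\,ds,$$
where the operators act on $\xi$. Put
$$\mathcal T\varphi(t,x,\xi)=g\big(x,\xi,u(t,\xi,\xi),q(t,x,\xi)\big).$$
The equation $\varphi=\mathcal T\varphi$ is a mild form of the representation equation of [19].

Let $m(s)=e^{\lambda(T-s)}(T-s)^{-1/2}$. Splitting the integral at the midpoint gives
$$\int_t^T(s-t)^{-1/2}m(s)\,ds\le C\lambda^{-1/2}m(t).\tag{5.1}$$
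For large $\lambda$, the map $\mathcal T$ is therefore a contraction for the norm
$$\sup_{s,x,\xi}\frac{|\varphi(s,x,\xi)|}{m(s)(1+|x|+|\xi|)^k}.$$
Its fixed point does not depend on $\lambda$. At this fixed point, the stochastic Fubini theorem shows that
$$Y(t)=u(t,X(t),X(t)),\qquad Z(t,s)=q(s,X(t),X(s))$$
solves (1.2). By uniqueness, it is the solution.

Fix $R$, and suppose that a function $\varphi$ satisfies
$$\|\varphi(s,\cdot,\xi)\|_R\le M\,m(s)(1+|\xi|)^k.\tag{5.2}$$
Minkowski's inequality, (5.1) and Lemma 2.1(a) give
$$\|\mathcal T\varphi(t,\cdot,\xi)\|_R\le C\big(1+\|q(t,\cdot,\xi)\|_R\big)\le C(1+M\lambda^{-1/2})\,m(t)(1+|\xi|)^k .$$
For large $\lambda$ and $M$, the map $\mathcal T$ thus preserves (5.2). This condition is closed and is satisfied by $0$, so the fixed point satisfies it.

Let $\vartheta$ be the exit time of $X$ from a bounded interval containing $X(0)$, capped at $T$. By (5.2), the random function
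$$\tilde F(x)=u(\vartheta,x,X(\vartheta))+\int_0^\vartheta\varphi(s,x,X(s))\,ds$$
is of option type. For $t\le\vartheta$,
$$Y(t)=\mathbb E_t[\tilde F(x)]\big|_{x=X(t)}-\int_0^t\varphi(s,X(t),X(s))\,ds.$$
The first term is a semimartingale by Theorem 3.3(a) with zero driver. For each $s$, the Itô–Tanaka formula and (5.2) show that
$$t\longmapsto\mathbf 1_{\{s<t\wedge\vartheta\}}\,\varphi(s,X(t\wedge\vartheta),X(s))$$
has mean variation at most $C(T-s)^{-1/2}$. Integrating in $s$, we see that the second term, stopped at $\vartheta$, has finite mean variation. It is also continuous. This proves (a).

(b) Take $X=B$ and $F(x,\xi)=x\xi$. Substitution in (1.2) shows that
$$Z(t,s)=B(t),\qquad Y(t)=B(t)^2+(T-t)\,g(B(t)).$$
If $Y$ is a semimartingale, so is $g(B)$ on $[0,T/2]$. By Lemma 2.1(b), $g$ is DC.

Conversely, let $g$ be DC and fix $R$. For $|x|\le R$, the Markovian BSDE with terminal value $F(x,X(T))$ has a value function that is uniformly Lipschitz in the state. Its integrand $V(x)$ is therefore bounded by a constant $M_R$; see [6, Section 4]. Replace $g$ by affine functions outside $[-M_R,M_R]$, keeping it continuous. Part (a) applies to the new driver, and the two solutions agree until $|X|$ reaches $R$. Let $R\to\infty$. $\square$

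For nonconvex drivers and general option-type positions, a gap remains. Theorem 3.3(a) imposes (G) on the derivatives of both convex components of $g$, while Theorem 3.3(b) concerns only their difference. We do not know the exact condition in that case.
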